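# A short proof of the PAC-Bayes-Chernoff bound for unbounded losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the PAC-Bayes-Chernoff bound of Casado, Ortega, Pérez and Masegosa (2024), an oracle bound for unbounded losses whose free parameter is optimized exactly. The proof writes the generalization gap of each model as a monotone function of a uniform random variable. A nonincreasing probability density on $(0,1)$ lies below $1/u$, and this fact controls all values of the free parameter at once. The $\log n$ penalty then comes from $\int_0^1u^{1/n-1}du=n$. The hypotheses and constants are unchanged, and we need no integration of tails, no case distinction, and no regularity or inversion of the Cramér transform. The same argument gives a variant whose penalty does not depend on $n$.

## 1 Introduction

PAC-Bayes theory bounds the risk of learning algorithms that output a distribution over models; see Alquier (2024) for a survey. Let $\Theta$ be a measurable class of models and $\mathcal M_1(\Theta)$ the set of probability measures on it. The training set $D=\{x_i\}_{i=1}^n$ consists of $n\ge2$ independent draws from a distribution $\nu$ on $\mathcal X$. A jointly measurable *loss* $\ell:\Theta\times\mathcal X\to[0,\infty)$ defines the *population risk* and the *empirical risk*,

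$$
L(\theta):=\mathbb E_\nu[\ell(\theta,X)],\qquad \hat L(\theta,D):=\frac1n\sum_{i=1}^n\ell(\theta,x_i).
$$

We take $L(\theta)$ to be finite for each $\theta$, so that the loss can be centered.

A PAC-Bayes bound compares the averages of these two risks under a *posterior* $\rho$, which may depend on $D$. The cost of that dependence is the Kullback-Leibler divergence $KL(\rho|\pi)$ from a *prior* $\pi$ fixed in advance. For losses in $[0,1]$, the classical bounds of Seeger (2002), McAllester (2003) and Maurer (2004) make this comparison with no parameter to tune.

### PAC-Bayes bounds for unbounded losses

For unbounded losses, concentration is usually described by the *cumulant generating function* (CGF)

$$
\Lambda_\theta(\lambda):=\log\mathbb E_\nu\big[e^{\lambda(L(\theta)-\ell(\theta,X))}\big],\qquad\lambda\ge0.
$$

Its argument $\lambda$ then appears in the bound, as in the following typical result.

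**Theorem 1** (Banerjee and Montúfar, 2021). *Suppose that $\Lambda_\theta\le\psi$ on $[0,b)$ for every $\theta$. Fix a prior $\pi$, a level $\delta\in(0,1)$ and $\lambda\in(0,b)$. With probability at least $1-\delta$, all $\rho\in\mathcal M_1(\Theta)$ satisfy*

$$
\mathbb E_\rho[L(\theta)]\le\mathbb E_\rho[\hat L(\theta,D)]+\frac{KL(\rho|\pi)+\log\frac1\delta}{\lambda n}+\frac{\psi(\lambda)}{\lambda}.
$$

Here $\lambda$ must be chosen before the data are seen, although its best value depends on $\rho$. Union bounds allow an approximate optimization (Rodríguez-Gálvez et al., 2024; Hellström and Guedj, 2024). Casado et al. (2024, Theorem 7) showed that the optimization can be exact at the cost of a $\log n$ term, even with $\mathbb E_\rho[\Lambda_\theta(\lambda)]$ in place of $\psi(\lambda)$. Their theorem has since been applied to closed-loop control (Herceg, 2026).

Theirs is the only published proof of the theorem that we know of. Most of it goes into a tail estimate, which rests on the differentiability of the Cramér transform and on a three-case analysis involving its generalized inverse.

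### Overview and Contributions

Our contribution is a simpler proof of that result, stated here as Theorem 4. The proof consists of Lemma 3 in Section 2, which compares an integral with the area of a rectangle, and the usual change of measure in Section 3.

Section 4 compares it with earlier arguments and credits its ingredients. Section 5, which is not needed for the main result, reuses Lemma 3 to remove the dependence of the penalty on $n$. Appendix A proves that variant and the two textbook facts we use.

## 2 Preliminaries

We write $gen(\theta,D):=L(\theta)-\hat L(\theta,D)$ for the *generalization gap*. Jensen's inequality and $\ell\ge0$ give $0\le\Lambda_\theta(\lambda)\le\lambda L(\theta)<\infty$ for all $\lambda\ge0$.

**Definition 2.** The *Cramér transform* of a model $\theta$ is

$$
\Lambda^\star_\theta(a):=\sup_{\lambda\ge0}\,\{\lambda a-\Lambda_\theta(\lambda)\}\in[0,\infty],\qquad a\in\mathbb R. \tag{1}
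$$

We use $\Lambda_\theta^\star$ only as a name for this supremum. Since $\Lambda_\theta$ is continuous by bounded convergence, the supremum may be taken over rational $\lambda$. Hence $\Lambda_\theta^\star(gen(\theta,D))$ is jointly measurable in $(\theta,D)$.

We need two standard facts.

- **Quantile representation.** Every real random variable has the law of $q(U)$, where $U$ is uniform on $(0,1)$ and $q:(0,1)\to\mathbb R$ is nonincreasing.
- **Change of measure** (Donsker and Varadhan, 1975). For $\rho,\pi\in\mathcal M_1(\Theta)$ and measurable $g:\Theta\to[0,\infty]$,

$$
\mathbb E_\rho[g]\le KL(\rho|\pi)+\log\mathbb E_\pi[e^{g}]. \tag{2}
$$

The next lemma deals with every $\lambda$ at the same time.

**Lemma 3.** *Fix $\theta\in\Theta$, and let $q(U)$ be a quantile representation of $gen(\theta,D)$. Then*

$$
n\Lambda^\star_\theta(q(u))\le\log\frac1u\quad\text{for all }u\in(0,1), \tag{3}
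$$

*and consequently*

$$
\mathbb E_{\nu^n}\big[e^{(n-1)\Lambda^\star_\theta(gen(\theta,D))}\big]\le n. \tag{4}
$$

*Proof.* For $\lambda\ge0$, the function $v\mapsto e^{n\lambda q(v)}$ is positive and nonincreasing. Therefore

$$
u\,e^{n\lambda q(u)}\le\int_0^1e^{n\lambda q(v)}\,dv=\mathbb E_{\nu^n}\big[e^{n\lambda\,gen(\theta,D)}\big]=e^{n\Lambda_\theta(\lambda)},
$$

where the last equality holds because the data are i.i.d. Taking logarithms and then the supremum over $\lambda$ gives (3). By (3), the expectation in (4) is

$$
\int_0^1e^{(n-1)\Lambda_\theta^\star(q(u))}\,du\le\int_0^1u^{\frac1n-1}\,du=n.\qquad\square
$$

## 3 PAC-Bayes-Chernoff bound

We can now prove the main theorem of Casado et al. (2024).

**Theorem 4** (PAC-Bayes-Chernoff bound). *Fix $\delta\in(0,1)$ and a prior $\pi\in\mathcal M_1(\Theta)$ that does not depend on $D$. With probability at least $1-\delta$ over $D\sim\nu^n$, all $\rho\in\mathcal M_1(\Theta)$ simultaneously satisfy*

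$$
\mathbb E_\rho[L(\theta)]\le\mathbb E_\rho[\hat L(\theta,D)]+\inf_{\lambda>0}\left\{\frac{KL(\rho|\pi)+\log\frac n\delta}{\lambda(n-1)}+\frac{\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}\right\}.
$$

*Proof.* Write $S(\theta,D):=\Lambda^\star_\theta(gen(\theta,D))$. By (4), Tonelli's theorem and Markov's inequality, the event $\mathbb E_\pi[e^{(n-1)S(\theta,D)}]\le n/\delta$ has probability at least $1-\delta$. On this event, (2) gives

$$
(n-1)\,\mathbb E_\rho[S(\theta,D)]\le KL(\rho|\pi)+\log\frac n\delta\quad\text{for all }\rho. \tag{5}
$$

By definition (1), every $\theta$ and every $\lambda>0$ satisfy

$$
L(\theta)\le\hat L(\theta,D)+\frac{S(\theta,D)+\Lambda_\theta(\lambda)}{\lambda}. \tag{6}
$$

Integrate (6) against $\rho$, insert (5), and take the infimum over $\lambda$. $\square$

This is the full original statement. There the infimum runs over an interval $[0,b)$. The value $\lambda=0$ contributes $+\infty$, so Theorem 4 covers every $b\le\infty$. Since all terms of (6) are nonnegative, the last step is valid for every posterior, even when some of the averages are infinite. The law of the loss may have atoms, be degenerate, or have a heavy upper tail.

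The model-dependent bound of Casado et al. (2024, Theorem 11) follows by replacing $\Lambda_\theta(\lambda)$ with an upper bound $\psi(\theta,\lambda)$.

## 4 Relation with previous proofs

Our proof shares with the original the intermediate inequality (4) and the standard passage from (4) to (5). The original proof has four further stages.

1. It shows that $\Lambda^\star_\theta$ is finite and differentiable on a suitable interval, using the strict convexity of $\Lambda_\theta$ and the limit of $\Lambda_\theta'$ at infinity.
2. It bounds the tail of $n\Lambda_\theta^\star(gen(\theta,D))$ by applying the Cramér-Chernoff theorem at a generalized inverse of $\Lambda^\star_\theta$. Levels below, at and above the top of the finite range of $\Lambda_\theta^\star$ are treated separately.
3. It compares that tail with exponential and Pareto tails, and integrates to reach (4).
4. It introduces a second Cramér transform, attached to the posterior, and inverts it using Lemma 2.4 of Boucheron et al. (2013).

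The two displays in the proof of Lemma 3 replace stages 1–3, and the pointwise inequality (6) replaces stage 4.

Stages 1 and 2 are needed there because $\Lambda^\star_\theta$ is being inverted, and it can jump to $+\infty$. We only evaluate $\Lambda^\star_\theta$, at the points $q(u)$, so its regularity plays no part. An atom of the generalization gap is an interval on which $q$ is constant, and needs no separate treatment. The key tail estimate of Casado et al. (2024, Lemma 6) is not used in our proof, but it follows from it.

**Corollary 5.** *For every $\theta\in\Theta$ and $c\ge0$, we have $\mathbb P_{\nu^n}\big(n\Lambda_\theta^\star(gen(\theta,D))\ge c\big)\le e^{-c}$.*

*Proof.* By (3), the inequality $n\Lambda^\star_\theta(q(u))\ge c$ forces $u\le e^{-c}$. $\square$

The ingredients of Lemma 3 are classical, and our contribution is the route through them to Theorem 4.

- Inequality (3) is Chernoff's bound read at a quantile. In risk theory it says that value-at-risk is at most entropic value-at-risk (Ahmadi-Javid, 2012).
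- The rectangle estimate is the bound $f(u)\le1/u$ for a nonincreasing density on $(0,1)$. It appears in Vovk and Wang (2021, Remark 2.3). In their terminology, $\frac1nu^{1/n-1}$ is a standard *calibrator* from p-values to e-values.
- The constants $n-1$ and $n$ occur in McAllester (2003), who obtains an exponential moment bound for bounded losses by integrating a tail bound.
- Exponential integrability of Cramér transforms on the line is known in large deviations (Dembo and Zeitouni, 1998, Lemma 5.1.14). Brazitikos and Chasapis (2024, Proposition 3.2) prove a closely related two-sided estimate for the half-space depth.

Results on e-values could also be used to shorten the original proof. Blier-Wong and Wang (2024, Section 4) bound the tail of a supremum of comonotonic e-values. The reason is that their level sets are nested; see also Ramdas and Wang (2024). This gives Corollary 5 without stage 1. That route still converts each moment into a tail bound, passes to the limit along the nested events, and integrates the resulting tail back into a moment. Lemma 3 goes from the CGF to (4) by one pointwise inequality.

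## 5 PAC-Bayes bounds without the $\log n$ penalty

Casado et al. (2024) ask whether their logarithmic penalty can be improved. Because (3) holds pointwise, we may apply a different increasing function to it before integrating. One such choice replaces $\log n$ by a logarithm of the complexity term and puts $n$ in the denominator.

**Theorem 6.** *Fix $\pi$ and $\delta$ as in Theorem 4, and put $K(\rho):=KL(\rho|\pi)+\log\frac2\delta$. With probability at least $1-\delta$ over $D\sim\nu^n$, all $\rho\in\mathcal M_1(\Theta)$ simultaneously satisfy*

$$
\mathbb E_\rho[L(\theta)]\le\mathbb E_\rho[\hat L(\theta,D)]+\inf_{\lambda>0}\left\{\frac{K(\rho)+2\log(K(\rho)+2)}{\lambda n}+\frac{\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}\right\}.
$$

The right-hand side is no larger than that of Theorem 4 whenever $2(K(\rho)+2)^2\le n$. Penalties logarithmic in the divergence were obtained earlier through union bounds, for instance by Hellström and Guedj (2024) for losses whose CGFs are dominated by those of a given family. Theorem 6 has such a penalty while keeping the posterior average of the individual CGFs. Its proof uses a calibrator of order $u^{-1}\log^{-2}(1/u)$, like the one in Vovk and Wang (2021, equation (2)). It could also be carried out starting from Corollary 5.

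## 6 Conclusion

Once the generalization gap is written as $q(U)$, the functions $e^{n(\lambda q(u)-\Lambda_\theta(\lambda))}$ are nonincreasing densities on $(0,1)$. They therefore share the envelope $1/u$. This is why $\lambda$ can be optimized exactly, and it is the only idea that Theorem 4 needs beyond the standard PAC-Bayes argument for a fixed $\lambda$.

### Limitations and future work

The proof requires all these densities to be monotone in a single statistic, so it does not directly extend to vector-valued free parameters. Like the original, the bound is one-sided, and it becomes empirical only when the CGFs are bounded by known quantities. We have not determined whether the penalty in Theorem 6 has the optimal order.

## Appendix A. Proofs

For completeness, we begin with the usual proofs of the two facts quoted in Section 2.

*Proof of the quantile representation.* Let $F$ be the distribution function of the variable, and set $q(u):=\min\{x:F(x)\ge1-u\}$. The minimum exists because $F$ is right-continuous with limits $0$ and $1$, and $q$ is nonincreasing. We have $q(u)\le x$ exactly when $u\ge1-F(x)$, so $\mathbb P(q(U)\le x)=F(x)$. $\square$

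*Proof of the change of measure (2).* We may assume that $KL(\rho|\pi)$ and $Z:=\mathbb E_\pi[e^g]$ are finite. Let $r:=d\rho/d\pi$. Applying $\log t\le t-1$ at $t=e^g/(rZ)$ gives

$$
g\le\log r+\log Z+\frac{e^g}{rZ}-1\qquad\rho\text{-almost everywhere}.
$$

Integrate against $\rho$ and use $\mathbb E_\rho[e^g/r]\le Z$. $\square$

*Proof of Theorem 6.* Let $h(t):=t-2\log(1+t/2)$ for $t\ge0$, with $h(\infty):=\infty$. Since $h(0)=0$ and $h'(t)=t/(2+t)$, the function $h$ is nonnegative, strictly increasing and convex. Let $S$ be as in the proof of Theorem 4. For each $\theta$, inequality (3) gives

$$
\mathbb E_{\nu^n}\big[e^{h(nS(\theta,D))}\big]\le\int_0^1e^{h(\log(1/u))}\,du=\int_0^\infty\frac{dt}{(1+t/2)^2}=2.
$$

By Tonelli's theorem and Markov's inequality, $\mathbb E_\pi[e^{h(nS(\theta,D))}]\le2/\delta$ with probability at least $1-\delta$. Work on this event, and take any $\rho$ with $K:=K(\rho)<\infty$; for the other posteriors there is nothing to prove. Jensen's inequality and (2) give

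$$
h\big(n\,\mathbb E_\rho[S(\theta,D)]\big)\le\mathbb E_\rho\big[h(nS(\theta,D))\big]\le K.
$$

Set $t_0:=K+2\log(K+2)$. Since $\log x\le x/2$ for all $x>0$,

$$
1+\frac{t_0}2=\frac{K+2}2+\log(K+2)\le K+2.
$$

Hence $h(t_0)\ge K$, and therefore $n\,\mathbb E_\rho[S(\theta,D)]\le t_0$. Integrating (6) against $\rho$ and taking the infimum over $\lambda$ finishes the proof. $\square$
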